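\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}

\title{The Variance Limit of\\ Differential Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential TD-learning uses the Jacobians of the dynamics along a trajectory to reduce the variance of value function estimates. We determine how far this reduction can go. For smooth nonparametric state space models on the $\ell$-dimensional torus, we find the smallest asymptotic variance available to any algorithm that observes states and Jacobians, and give an algorithm that attains it. The main step is to show that the control variates supplied by Jacobians are exactly the null Lagrangians of the calculus of variations. These are built from minors of the Jacobian, and allowing minors of size at most $k$ gives exact bounds $V_0\ge V_1\ge\dots\ge V_\ell$. Here $V_0$ is the classical bound without Jacobians, $V_1$ bounds the $\nabla$-LSTD($\lambda$) algorithms of Devraj, Kontoyiannis and Meyn, and $V_\ell$ bounds all algorithms. Each ratio $V_{k-1}/V_k$ can be arbitrarily large, even for uniformly contracting dynamics. In every dimension $\ell\ge2$, the variance of $\nabla$-LSTD($\lambda$) can therefore be improved by an unbounded factor, and the improvement may require the full Jacobian determinant.
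\end{abstract}

\section{Introduction}

Asymptotic variance is a standard measure of the quality of a Temporal Difference (TD) learning algorithm. Devraj, Kontoyiannis and Meyn \cite{DKM} found that it can be reduced substantially when derivatives of the dynamics are available. This paper identifies the exact limit of that reduction.

We consider a Markov chain on an $\ell$-dimensional state space,
\begin{equation}\label{e:model}
X(t)=F_t(X(t-1)),\qquad \A(t):=DF_t(X(t-1)),
\end{equation}
where the $F_t$ are i.i.d.\ random maps with an unknown law $\nu$, and $(DF)_{ij}=\partial F_i/\partial x_j$. In the notation of \cite{DKM}, $F_t=a(\,\cdot\,,N(t))$. An algorithm observes
\[
Z(t):=(X(t-1),X(t),\A(t)),\qquad 1\le t\le T.
\]
The chain is stationary, with transition operator $P$, transition density $p$ and invariant density $\pi$.

\subsection{Value functions and differential TD-learning}

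Fix a smooth cost $c$, smooth basis functions $\psi=(\psi_1,\dots,\psi_d)^\top$, and $\beta\in(0,1]$. Up to a constant, the value function is $h_\beta=\sum_{t\ge0}\beta^tP^t(c-\pi(c))$. It is approximated by $h^\theta=\theta^\top\psi$. For $\lambda\in[0,1]$, the $\nabla$-LSTD($\lambda$) estimate solves the empirical Galerkin equation
\begin{equation}\label{e:lstd}
\sum_{t=0}^{T-1}\zeta(t)^\top\Big[\nabla c(X(t))+\beta\A(t+1)^\top\nabla h^\theta(X(t+1))-\nabla h^\theta(X(t))\Big]=0,
\end{equation}
where $\zeta(t)=\beta\lambda\A(t)\zeta(t-1)+\nabla\psi(X(t))$ is an $\ell\times d$ matrix. We write $\theta^\lambda$ for its limit. For $\lambda=1$ this limit minimizes $\pi(|\nabla h^\theta-\nabla h_\beta|^2)$.

The parameter $\theta^\lambda$ depends on the model only through $p$, so it can be estimated from the states alone. Our question is how much more accurately it can be estimated with the Jacobians.

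\subsection{Control variates from Jacobians}

A function $n(x,y,A)$ is a \emph{null Lagrangian} (normalized to have integral zero) if
\begin{equation}\label{e:null}
\int n(x,F(x),DF(x))\,dx=0\qquad\text{for every admissible map }F.
\end{equation}
In that case $n(Z(t))/\pi(X(t-1))$ has mean zero in every model, and can serve as a control variate.

On a torus, the divergence theorem gives the examples $n=\operatorname{div}_x\Phi+\operatorname{tr}(D_y\Phi\,A)$, for any smooth vector field $\Phi(x,y)$. The choice $\Phi=\pi(x)u(y)\nabla\psi_i(x)$ exchanges a term in $u(X(t))$ for a term in $\A(t)^\top\nabla u(X(t))$. This is the step from ordinary to differential TD-learning.

There are also examples that are nonlinear in $A$. By the degree formula, $u(y)\det A$ satisfies \eqref{e:null} whenever $\int u=0$. Similar identities hold for minors of every size. We show that each size can be essential, and that no other function of the Jacobian helps.

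\subsection{Summary of contributions}

Let $V_k$ be the variance that remains after optimal use of the null Lagrangians of degree at most $k$ in $A$; see \eqref{e:Vk}. We prove the following.

$(i)$ Every square-integrable control variate of the above kind comes from a closed differential form (Theorem~\ref{t:null}).

$(ii)$ No algorithm has local asymptotic minimax risk below $V_\ell$. A regular algorithm whose martingale noise has degree at most $k$ in the newest Jacobian has variance at least $V_k$ (Theorem~\ref{t:lower}). The $\nabla$-LSTD($\lambda$) algorithms have $k=1$ (Prop.~\ref{t:order}).

$(iii)$ Each bound $V_k$ is attained by an algorithm that does not know the model (Theorem~\ref{t:upper}).

$(iv)$ For each $1\le k\le\ell$, the ratio $V_{k-1}/V_k$ is unbounded over uniformly contracting models with one basis function and no approximation error (Theorem~\ref{t:gap}).

The setting differs from that of \cite{DKM} in two ways. We work with smooth models on a torus, which removes boundary and tail effects. We also require noise rich enough that no parametric form of the dynamics can be exploited. The results are asymptotic, and the optimal algorithm is meant to establish sharpness rather than for use in high dimension.

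Efficiency bounds without Jacobians are well developed for Markov chains \cite{GW} and for policy evaluation \cite{Ueno,KU}; see \cite{DW,Lu} for more recent lower bounds. The bound of this kind in our setting is $V_0$. Learning with value gradients appears in \cite{Fairbank,DM,DKM}, and \cite{DKM} gives a variance formula for $\nabla$-LSTD($\lambda$). Derivative data are known to improve rates in nonparametric regression \cite{HY}. We know of no earlier efficiency bound for the observations \eqref{e:model}.

Several ingredients are borrowed. Divergences are familiar control variates in Monte Carlo methods \cite{AC}. The projection argument of Section~\ref{s:lower} is the standard one for incomplete data \cite{RRZ}, \cite[Ch.~25]{vdV}, and the one-step construction of Section~\ref{s:upper} follows the method of \cite{Schick}. The classification of \emph{smooth} null Lagrangians is classical \cite{BCO}. What is new is their identification with the full set of overidentifying restrictions of \eqref{e:model}, in the sense of \cite{CS}, together with the resulting bounds and separations.

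Section~\ref{s:rep} contains the assumptions and the representation of control variates. Lower bounds are in Section~\ref{s:lower}, the optimal algorithm in Section~\ref{s:upper}, and examples in Section~\ref{s:ex}.

\section{Model and Representations}\label{s:rep}

\subsection{Markovian model}

The state space $\X$ is a product of $\ell$ unit circles, with angular coordinates and normalized Lebesgue measure $dx$. Fix an integer matrix $B$ and a constant $L>\|B\|$, where matrices carry the operator norm. Let $\F$ be the set of $C^1$ maps $F\colon\X\to\X$ with
\[
\int DF\,dx=B,\qquad \sup_x\|DF(x)\|<L,
\]
equipped with the $C^1$ topology. The matrix $B$ specifies the homotopy class. Contractions correspond to $B=0$ and $L<1$. The \emph{jet} $jF(x):=(x,F(x),DF(x))$ lies in $\U:=\X\times\X\times\{\|A\|<L\}$. For a list $b$ of $2\ell+1$ vectors in $\mathbb R^\ell$, put
\[
w_b(x):=b_0+\sum_{i=1}^\ell(b_i\cos x_i+b_i'\sin x_i).
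\]
The model class $\M$ consists of the laws $\nu$ on $\F$ that satisfy the following three assumptions.

\medskip\noindent\textbf{Assumption B1:} $F$ is a.s.\ $C^\infty$, and $\E\|DF\|_{C^r}^r<\infty$ for every $r$.

\medskip\noindent\textbf{Assumption B2:} Given $G:=F-F(0)$, the point $F(0)$ has a density $\rho(\,\cdot\mid G)$. This density is bounded away from zero, and each of its derivatives is bounded, uniformly in $G$.

\medskip\noindent\textbf{Assumption B3:} For each $x$, the pair $(F(x),DF(x))$ has a Lebesgue density $\kappa(x,\cdot,\cdot)$. Moreover, for some $\epsilon_0>0$,
\[
\nu(\mathcal E)\ge\epsilon_0\Pr\{H+w_b\in\mathcal E\}\qquad\text{for all Borel }\mathcal E\subset\F.
\]
Here $b$ is a nondegenerate Gaussian vector, and $H$ is an independent random map whose law charges every nonempty open subset of $\F$.

\medskip
Under B1 and B2, $p(x,y)=\E[\rho(y-G(x)\mid G)]$ is smooth and positive. The chain is therefore uniformly ergodic, and $\pi$ is smooth and positive.

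Any smooth model with nondegenerate additive noise enters $\M$ after an arbitrarily small perturbation. To state this, define the stationary Gaussian field
\[
W(x):=\sum_{m\in\mathbb Z^\ell}e^{-|m|}\big(\eta_m\cos(m\cdot x)+\eta_m'\sin(m\cdot x)\big),
\]
with independent standard Gaussian coefficients in $\mathbb R^\ell$. The next lemma is proved in Appendix~\ref{a:model}.

\begin{lemma}\label{t:model}
$(i)$ Let $G^0\in\F$ be a random map satisfying B1, and let $\xi\in\X$ have a smooth positive density, with $G^0,\xi,W$ independent. For each $\varepsilon>0$, the law of $\xi+G^0+\varepsilon W$, conditioned to lie in $\F$, belongs to $\M$.

$(ii)$ Every point of $\U$ is a jet of a smooth map in $\F$.

$(iii)$ For $\nu\in\M$, the density $\kappa$ is essentially bounded away from zero on compact subsets of $\U$.
\end{lemma}

Let $\varpi$ be the law of $Z(t)$. For functions on $\U$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\varpi)$. In expressions such as $n/\pi$, the density $\pi$ is evaluated at the first argument $x$.

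\subsection{Representation for the derivative of the parameter}

Consider a real functional $\vartheta$ on an open set of positive $C^1$ transition densities. We call it \emph{smooth} if, locally uniformly,
\begin{equation}\label{e:smooth}
\vartheta(p')-\vartheta(p)=\iint\Lambda_p(x,y)\,(p'-p)(x,y)\,dx\,dy+O(\|p'-p\|_{C^1}^2),
\end{equation}
where $p\mapsto\Lambda_p$ is continuous from $C^1$ to $C^0$. We normalize so that $\int\Lambda_p(x,y)p(x,y)\,dy=0$.

All our bounds hold for any smooth functional. To apply them to $\theta^\lambda$, let $\Pi v=\pi(v)$ and $R_\alpha:=(I-\alpha(P-\Pi))^{-1}$ for $0\le\alpha\le1$. We define $\theta^\lambda$ as the solution $\theta$ of
\begin{equation}\label{e:galerkin}
\pi(\nabla\psi^\top\nabla f)=0,\qquad f:=R_{\beta\lambda}(c+\beta Ph^\theta-h^\theta).
\end{equation}
As in \cite{DKM}, the matrix $M:=\pi(\nabla\psi^\top\nabla R_{\beta\lambda}(I-\beta P)\psi)$ of this linear system is assumed invertible. Prop.~\ref{t:order} confirms that $\theta^\lambda$ is the limit of \eqref{e:lstd} when $\beta\lambda L<1$. At $\theta=\theta^\lambda$, put
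\[
u:=h^\theta+\lambda f,\qquad g:=R_1(\nabla\psi^\top\nabla f),\qquad \mu:=-R_{\beta\lambda}^*\operatorname{div}(\pi\nabla\psi),
\]
where the adjoint is taken with respect to $dx$. The following is proved in Appendix~\ref{a:smooth}.

\begin{proposition}\label{t:smooth}
Every linear combination of the coordinates of $\theta^\lambda$ is smooth. In vector form,
\begin{equation}\label{e:Lambda}
\Lambda_p(x,y)=M^{-1}\big\{\beta\mu(x)[u(y)-Pu(x)]+\pi(x)[g(y)-Pg(x)]\big\}.
\end{equation}
\end{proposition}

\subsection{Representation for the control variates}

Consider an $\ell$-form on $\X\times\X$,
\[
\omega=\sum_{|I|+|J|=\ell}\omega_{IJ}(x,y)\,\dd x_I\wedge\dd y_J .
\]
Its \emph{order} is the largest $|J|$ that occurs. The substitution $\dd y=A\,\dd x$ turns $\omega$ into $[\omega]\,\dd x_1\wedge\dots\wedge\dd x_\ell$, where
\[
[\omega](x,y,A)=\sum\pm\,\omega_{IJ}(x,y)\det A_{J,I^c}.
\]
Distinct minors are linearly independent polynomials. Hence $[\omega]$ determines $\omega$, and the degree of $[\omega]$ in $A$ is the order of $\omega$. Together with Lemma~\ref{t:model}$(iii)$ and the boundedness of $A$, $\pi$ and $p$, this gives
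\begin{equation}\label{e:norm}
C^{-1}\|[\omega]\|^2\le\sum_{I,J}\iint\omega_{IJ}^2\,dx\,dy\le C\|[\omega]\|^2 .
\end{equation}
Let $\N_k$ be the set of functions $[\omega]$ for which $\omega$ has order at most $k$, has square-integrable coefficients, and satisfies
\begin{equation}\label{e:closed}
\dd\omega=0\ \text{ in distributions},\qquad \iint[\omega](x,y,B)\,dx\,dy=0 .
\end{equation}
By \eqref{e:norm}, $\N_k$ is a closed subspace of $L_2(\varpi)$.

The conditions \eqref{e:closed} act separately on each Fourier mode, so forms with trigonometric polynomial coefficients are dense in $\N_k$. At a frequency $(m,m')\ne0$, the closed forms are exactly
\begin{equation}\label{e:mode}
e^{i(m\cdot x+m'\cdot y)}\,(m\cdot\dd x+m'\cdot\dd y)\wedge\alpha,
\end{equation}
with $\alpha$ a constant $(\ell-1)$-form. The space $\N_0$ consists of the functions of $x$ with integral zero.

Define the bounded operator $\I\colon L_2(\varpi)\to L_2(\nu)$ by
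\[
\I n\,(F):=\int n(jF(x))\,dx .
\]

\begin{theorem}\label{t:null}
For every $\nu\in\M$, the kernel of $\I$ is $\N_\ell$.
\end{theorem}

\begin{proof}
Up to normalization, $\I[\omega](F)$ is the integral of $\omega$ over the graph of $F$. The forms \eqref{e:mode} are exact, so their integrals vanish by Stokes' theorem. A constant form has the same integral over the graph of $F$ as over that of the homotopic map $x\mapsto Bx$, and this is zero by \eqref{e:closed}. By density, $\N_\ell\subset\ker\I$.

Conversely, let $n$ be a Borel function in $\ker\I$. By Lemma~\ref{t:model}$(iii)$, it is locally square integrable for Lebesgue measure on $\U$. Fix $L'\in(\|B\|,L)$, and define $\F'$ and $\U'$ with $L'$ in place of $L$.

\emph{Step 1: Smoothing.} Let $\gamma$ be a smooth radial probability density for $b$, with support so small that $\|Dw_b\|<(L-L')/2$ on it. Translating $w_b$ acts orthogonally on $b$, and $b\mapsto(w_b(0),Dw_b(0))$ is onto. Under $\gamma$, the pair $(w_b(x),Dw_b(x))$ therefore has a smooth, compactly supported density $\gamma'$ that does not depend on $x$. On $\U'$ put
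\[
n_1(x,y,A):=\int n(x,y+y',A+A')\,\gamma'(y',A')\,dy'\,dA' .
\]
For almost every $x$ this is smooth in $(y,A)$, and it is dominated by an integrable function of $x$. Thus $\I n_1$ is continuous on $\F'$. By Fubini's theorem,
\[
\I n_1(F)=\int\I n\,(F+w_b)\,\gamma(b)\,db,\qquad F\in\F'.
\]
By B3, the right side vanishes at almost every realization of $H$ in $\F'$. These realizations are dense, so $\I n_1=0$ throughout $\F'$. The set $\F'$ is invariant under $F\mapsto F(\cdot+x')$. Mollifying $n_1$ in $x$ therefore gives a smooth function $n_2$ on $\U'$ with $\I n_2=0$ on $\F'$.

\emph{Step 2: The smooth case.} We give the classical argument, since $A$ is confined to a ball here. Write $\partial_{ij}=\partial/\partial A_{ij}$. Every smooth $F\in\F'$ satisfies the Euler--Lagrange equations
\[
\frac{\partial n_2}{\partial y_i}(jF)=\sum_j\frac{\partial}{\partial x_j}\big[\partial_{ij}n_2(jF)\big].
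\]
At a given point, the jet of $F$ can be prescribed by Lemma~\ref{t:model}$(ii)$. Its second derivatives can then be prescribed by adding a quadratic cut off at a small scale, which is a $C^1$-small change. The coefficients of the second derivatives must therefore vanish:
\[
\partial_{ij}\partial_{i'j'}n_2+\partial_{ij'}\partial_{i'j}n_2=0\qquad\text{on }\U'.
\]
It follows that $\partial_{i_1j_1}\cdots\partial_{i_rj_r}n_2$ is antisymmetric in $j_1,\dots,j_r$, and is zero for $r>\ell$. Taylor's formula at $A=0$ now expresses $n_2$ as a combination of minors. That is, $n_2=[\omega]$ for a smooth form $\omega$.

Let $\iota_i$ denote contraction with $\partial/\partial y_i$. By Cartan's formula and Stokes' theorem, the first variation of $\I n_2$ in a direction $v$ is
\[
\sum_i\int v_i(x)\,[\iota_i\dd\omega](jF(x))\,dx .
\]
Hence $[\iota_i\dd\omega]=0$ on $\U'$, and so $\iota_i\dd\omega=0$ for each $i$. Every term of an $(\ell+1)$-form contains some $\dd y_i$, so $\dd\omega=0$. Averaging $\I n_2(F)=0$ over the maps $F(x)=y+Bx$ gives the second condition in \eqref{e:closed}.

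\emph{Step 3: Passage to the limit.} As both mollifiers shrink, $n_2\to n$ in $L_2(\U')$ for Lebesgue measure. The coefficients of the minors then converge in $L_2$, and \eqref{e:closed} is preserved. Thus $n$ agrees a.e.\ on $\U'$ with an element of $\N_\ell$. Being polynomial in $A$, this element does not depend on $L'$. Let $L'\uparrow L$.
\end{proof}

\section{Lower Bounds}\label{s:lower}

For a smooth functional $\vartheta$ and $0\le k\le\ell$, define
\begin{equation}\label{e:Vk}
V_k:=\min_{n\in\N_k}\Big\|\frac{\Lambda_p+n}{\pi}\Big\|^2 .
\end{equation}
Write $\phi_0:=\Lambda_p/\pi$. This function is orthogonal to all functions of $x$, so $V_0=\|\phi_0\|^2$.

\subsection{The bounds}

We first describe the alternative models. Let $\cS$ be the set of real trigonometric polynomials in $F(0)$ whose coefficients are bounded measurable functions of $G=F-F(0)$. By B2, $\cS$ is dense in $L_2(\nu)$. Let $\cS_0:=\{s\in\cS:\nu(s)=0\}$. For $s\in\cS_0$ and small $|\tau|$, the law $\nu_\tau:=(1+\tau s)\nu$ again satisfies B1--B3. Its transition density is $p_\tau=p+\tau\dot p$, with $\dot p$ smooth.

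An estimator $\hat\vartheta_T$ is \emph{regular} if, under $\nu_\tau$ with $\tau=T^{-1/2}$, the error $\sqrt T(\hat\vartheta_T-\vartheta(p_\tau))$ has a limit law that does not depend on $s\in\cS_0$. It has \emph{order $k$} if
\begin{equation}\label{e:linear}
\sqrt T(\hat\vartheta_T-\vartheta(p))=\frac1{\sqrt T}\sum_{t=1}^T\Delta(t)+o_P(1),
\end{equation}
where $\Delta(t)$ is a stationary, square-integrable martingale difference sequence that is polynomial of degree at most $k$ in $\A(t)$. The coefficients may be any fixed functions of $X(t)$ and the entire past $Z(t-1),Z(t-2),\dots$, so eligibility traces are allowed. The \emph{asymptotic variance} of such an estimator is $\E[\Delta(1)^2]$.

\begin{theorem}\label{t:lower}
Let $\nu\in\M$, and let $\vartheta$ be smooth near $p$.

$(i)$ Every estimator based on $Z(1),\dots,Z(T)$ satisfies
\begin{equation}\label{e:lam}
\sup_{s\in\cS_0}\ \lim_{r\to\infty}\ \liminf_{T\to\infty}\ \sup_{|\tau|\le r/\sqrt T}\E_\tau\Big[\min\big\{T(\hat\vartheta_T-\vartheta(p_\tau))^2,\,r\big\}\Big]\ \ge\ V_\ell .
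\end{equation}

$(ii)$ Every regular estimator of order $k\le\ell$ has asymptotic variance at least $V_k$.

$(iii)$ If $V_0>0$, then $V_\ell>0$.
\end{theorem}

\subsection{Derivation and analysis}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
For $s\in\cS$ put $\bar s(z):=\E[s(F_1)\mid Z(1)=z]$. Since $F_1$ is independent of $X(0)$,
\[
\langle\phi,\bar s\rangle=\E\big[s(F)\,\I(\pi\phi)(F)\big],\qquad\phi\in L_2(\varpi).
\]
The density of $\cS$ and Theorem~\ref{t:null} give
\begin{equation}\label{e:perp}
\{\bar s:s\in\cS\}^\perp=\{n/\pi:n\in\N_\ell\}.
\end{equation}

Now let $s\in\cS_0$. The likelihood ratio of the data under $\nu_\tau$ and $\nu$ is
\[
\frac{\pi_\tau}{\pi}(X(0))\prod_{t=1}^T\big(1+\tau\bar s(Z(t))\big).
\]
The first factor tends to one uniformly as $\tau\to0$. The variables $\bar s(Z(t))$ are bounded, ergodic martingale differences. If $\sqrt T\tau\to\upsilon$, the logarithm of the ratio is therefore
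\begin{equation}\label{e:lan}
\frac{\upsilon}{\sqrt T}\sum_{t=1}^T\bar s(Z(t))-\frac{\upsilon^2}2\|\bar s\|^2+o_P(1).
\end{equation}
By the martingale central limit theorem, the family is locally asymptotically normal with information $\|\bar s\|^2$. By \eqref{e:smooth}, the derivative of $\vartheta(p_\tau)$ at zero is $\iint\Lambda_p\dot p=\langle\phi_0,\bar s\rangle$.

$(i)$ We use the H\'ajek--Le Cam theorem \cite[Theorem~3.11.5]{vdVW}. For a locally asymptotically normal family with information $i>0$ and a target with derivative $\dot\vartheta$, it bounds the local minimax risk below by the risk of an $N(0,\dot\vartheta^2/i)$ error, for each bounded, symmetric, bowl-shaped loss. Apply it to truncated squared error and let the truncation level grow. The left side of \eqref{e:lam} is then at least
\[
\sup_{s\in\cS_0,\ \bar s\ne0}\frac{\langle\phi_0,\bar s\rangle^2}{\|\bar s\|^2}.
\]
Constants are orthogonal to $\phi_0$ and to these $\bar s$, so the supremum is unchanged if $\cS_0$ is replaced by $\cS$. By \eqref{e:perp}, it is the squared distance from $\phi_0$ to $\{n/\pi:n\in\N_\ell\}$, which is $V_\ell$.

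$(ii)$ The sums in \eqref{e:linear} and \eqref{e:lan} are jointly asymptotically normal. Le Cam's third lemma \cite[Ch.~6]{vdV} states that, under the alternative, the limit of \eqref{e:linear} is shifted by its covariance with the log-likelihood ratio. Hence, under $\nu_\tau$ with $\sqrt T\tau\to\upsilon$,
\begin{equation}\label{e:third}
\sqrt T(\hat\vartheta_T-\vartheta(p_\tau))\ \Rightarrow\ N\big(\upsilon\langle\phi-\phi_0,\bar s\rangle,\ \E[\Delta(1)^2]\big),
\end{equation}
where $\phi(z):=\E[\Delta(1)\mid Z(1)=z]$. Both $\phi$ and $\phi_0$ have mean zero. By \eqref{e:perp}, the estimator is regular if and only if $\pi(\phi-\phi_0)\in\N_\ell$.

Given $X(0)$, the past is independent of $Z(1)$. Thus $\phi$ is obtained by averaging the coefficients of $\Delta(1)$ against a law that does not depend on $A$. These coefficients are square integrable, by the argument for \eqref{e:norm}. So $\phi$ has degree at most $k$ in $A$, and regularity gives $\pi(\phi-\phi_0)\in\N_k$. By Jensen's inequality, $\E[\Delta(1)^2]\ge\|\phi\|^2\ge V_k$.

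$(iii)$ If $V_\ell=0$, then $\Lambda_p\in\N_\ell$. Since $\Lambda_p$ does not involve $A$, it lies in $\N_0$, and $V_0=0$.
\end{proof}

\subsection{Application to $\nabla$-LSTD($\lambda$)}

\begin{proposition}\label{t:order}
Let $\nu\in\M$ and $\beta\lambda L<1$. Then $\nabla$-LSTD($\lambda$) is a regular estimator of $\theta^\lambda$ of order one. For each linear combination of the coordinates, its asymptotic variance is at least the corresponding $V_1$.
\end{proposition}

\begin{proof}
The trace $\zeta$ is bounded and forgets its initial value geometrically, so we may use its stationary version. Expanding the recursion and applying the chain rule gives, as in \cite{DKM},
\begin{equation}\label{e:adjoint}
\E[\zeta(0)^\top\nabla v(X(0))]=\pi(\nabla\psi^\top\nabla R_{\beta\lambda}v)=\int\mu v\,dx,\qquad v\in C^1.
\end{equation}
In particular, the matrix of the linear system \eqref{e:lstd}, divided by $T$, converges to $M$.

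At $\theta=\theta^\lambda$, equation \eqref{e:galerkin} gives $\nabla c-\nabla h^\theta=\nabla f-\beta\nabla Pu$. Put
\[
D(t+1):=\A(t+1)^\top\nabla u(X(t+1))-\nabla Pu(X(t)).
\]
By the recursion for $\zeta$, the summand in \eqref{e:lstd} equals
\[
\zeta(t)^\top\nabla f(X(t))-\zeta(t+1)^\top\nabla f(X(t+1))+(\nabla\psi^\top\nabla f)(X(t+1))+\beta\zeta(t)^\top D(t+1).
\]
The first two terms telescope, and $\nabla\psi^\top\nabla f=g-Pg$. Hence \eqref{e:linear} holds with
\begin{equation}\label{e:Delta}
\Delta(t+1)=M^{-1}\big\{\beta\zeta(t)^\top D(t+1)+g(X(t+1))-Pg(X(t))\big\}.
\end{equation}
This is a martingale difference, and it is affine in $\A(t+1)$.

For $s\in\cS_0$, let $\dot Pv(x)=\E[s(F)v(F(x))]$ be the operator with kernel $\dot p$. The conditional mean of $s(F_1)D(1)$ given the past is $\nabla\dot Pu(X(0))$. By \eqref{e:adjoint} and \eqref{e:Lambda},
\[
\E[\Delta(1)\bar s(Z(1))]=\E[\Delta(1)s(F_1)]=M^{-1}\int(\beta\mu\,\dot Pu+\pi\,\dot Pg)\,dx=\iint\Lambda_p\dot p .
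\]
The mean in \eqref{e:third} is therefore zero, and the estimator is regular.
\end{proof}

\section{An Optimal Algorithm}\label{s:upper}

\subsection{The algorithm}

The algorithm fits a control variate on a short initial segment, and uses it to correct a plug-in estimate. Set
\[
T_0=\lceil T^{9/10}\rceil,\qquad K=\lceil T^{1/(40\ell+20)}\rceil .
\]
Let $\N_{k,T}$ be the subspace of $\N_k$ in which all frequencies have entries at most $\log T$ in absolute value. By \eqref{e:closed} and \eqref{e:mode}, this is an explicit finite-dimensional space that does not depend on $\nu$.

\medskip\noindent\textbf{Algorithm 1} (\emph{Estimator of order $k$}).
\begin{enumerate}
\item Let $\hat q(x,y)$ be the Fourier series of the empirical law of $(X(t-1),X(t))$, $t\le T_0$, truncated at frequency $K$. Put $\hat\pi=\int\hat q\,dy$ and $\hat p=\hat q/\hat\pi$. If $\hat q$ is not positive, or $\vartheta(\hat p)$ is undefined, output $0$.
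\item Let $\hat n$ be a least squares solution of
\[
\min_{n\in\N_{k,T}}\ \frac1{T_0}\sum_{t\le T_0}\Big(\frac{\Lambda_{\hat p}+n}{\hat\pi}\Big)^2(Z(t)).
\]
\item Let $\hat r(x)$ be the Fourier series of $T_0^{-1}\sum_{t\le T_0}\hat n(Z(t))\,\delta_{X(t-1)}$, truncated at frequency $K$. Put $\hat e=\hat r/\hat\pi-\int(\hat r/\hat\pi)\,dx$.
\item With $\hat\phi:=(\Lambda_{\hat p}+\hat n-\hat e)/\hat\pi$, output
\[
\hat\vartheta_T=\vartheta(\hat p)+\frac1{T-T_0-1}\sum_{t=T_0+2}^T\hat\phi(Z(t)).
\]
\end{enumerate}

\begin{theorem}\label{t:upper}
Let $\nu\in\M$, and let $\vartheta$ be smooth near $p$. Algorithm~1 is regular, has order $k$, and has asymptotic variance $V_k$. For $k=\ell$ it gives equality in \eqref{e:lam}.
\end{theorem}

\subsection{Derivation and analysis}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Since $p(x,y)\ge\epsilon\pi(y)$ for some $\epsilon>0$, the operator $P$ is a strict contraction on the centered functions in $L_2(\pi)$. Summing covariances gives
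\begin{equation}\label{e:var}
\operatorname{Var}\Big(\sum_{t=1}^Tv(Z(t))\Big)\le CT\|v\|^2,\qquad v\in L_2(\varpi).
\end{equation}
Write $e_n(x):=\E[n(jF(x))]$. For $n\in\N_k$ we have $\int e_n\,dx=0$, so $e_n\in\N_0$. Let $n^*$ attain the minimum in \eqref{e:Vk}, and put $\phi^*=(\Lambda_p+n^*)/\pi$. Then $e_{n^*}=0$, since otherwise subtracting it would reduce the norm. Thus $\phi^*(Z(t))$ is a martingale difference sequence.

\emph{Step 1.} There are $O(K^{2\ell})$ empirical Fourier coefficients. By \eqref{e:var}, each has standard deviation $O(T_0^{-1/2})$. Their total expected error in $C^1$ is $O(K^{2\ell+1}T_0^{-1/2})=O(T^{-2/5})$. Since $\pi p$ is smooth, the truncation error decays faster than any power of $T$. Hence
\begin{equation}\label{e:pilot}
\|\hat\pi-\pi\|_{C^1}+\|\hat p-p\|_{C^1}=O_P(T^{-2/5}),\qquad\|\Lambda_{\hat p}-\Lambda_p\|_\infty=o_P(1).
\end{equation}

\emph{Step 2.} Choose a basis $\{n_i\}$ of $\N_{k,T}$ with $\{n_i/\pi\}$ orthonormal. Its size is bounded by a power of $\log T$. By \eqref{e:norm}, so is each fixed $C^r$ norm of its elements. By \eqref{e:var}, the empirical Gram matrix of $\phi_0$ and the $n_i/\pi$ differs from the true one by $o_P(1)$ in operator norm. With \eqref{e:pilot}, the square root of the least squares criterion is
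\[
(1+o_P(1))\,\|(\Lambda_p+n)/\pi\|+o_P(1),\qquad\text{uniformly in }n\in\N_{k,T}.
\]
The Fourier truncations of $n^*$ converge to $n^*$, so $\|(\Lambda_p+\hat n)/\pi\|^2\le V_k+o_P(1)$. By Pythagoras' theorem, $\|\hat n-n^*\|=o_P(1)$.

\emph{Step 3.} By B1, each fixed $C^r$ norm of $\pi e_{n_i}$ is bounded by a power of $\log T$. Apply the argument of Step~1 to the empirical measure weighted by $n_i(Z(t))$, whose mean has density $\pi e_{n_i}$. The expected uniform errors, summed over $i$, are $O(T^{-2/5})$ times a power of $\log T$. The coefficient vector of $\hat n$ in this basis has norm $O_P(1)$, and $\int e_{\hat n}\,dx=0$. Therefore
\begin{equation}\label{e:center}
\|\hat e-e_{\hat n}\|_\infty=O_P(T^{-1/3}).
\end{equation}
Also $\|e_{\hat n}\|\le\|\hat n-n^*\|=o_P(1)$, and so $\|\hat\phi-\phi^*\|=o_P(1)$.

\emph{Step 4.} By the normalization of $\Lambda_{\hat p}$,
\[
\varpi(\hat\phi)=\int\frac{\pi}{\hat\pi}\Big[\int\Lambda_{\hat p}\,(p-\hat p)\,dy+e_{\hat n}-\hat e\Big]dx .
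\]
By \eqref{e:pilot} and \eqref{e:center}, the bracket is uniformly $O_P(T^{-1/3})$. Replacing $\pi/\hat\pi$ by $1$ thus costs $o_P(T^{-1/2})$. Both $e_{\hat n}$ and $\hat e$ integrate to zero, so \eqref{e:smooth} gives
\[
\varpi(\hat\phi)=\vartheta(p)-\vartheta(\hat p)+o_P(T^{-1/2}).
\]
Given the first $T_0$ observations, the density of $X(T_0+1)$ is at most $C\pi$. The conditional law of $\{Z(t):t\ge T_0+2\}$ is therefore at most $C$ times its stationary law. Applying \eqref{e:var} to the centered function $\hat\phi-\phi^*-\varpi(\hat\phi)$ shows that its average over these observations is $o_P(T^{-1/2})$.

This proves \eqref{e:linear} with $\Delta(t)=\phi^*(Z(t))$, whose variance is $V_k$. Since $\pi(\phi^*-\phi_0)\in\N_k$, the limit in \eqref{e:third} is $N(0,V_k)$ for all $s$ and $\upsilon$. This gives regularity. When $k=\ell$, passing to subsequences along which $\sqrt T\tau$ converges gives equality in \eqref{e:lam}.
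\end{proof}

\section{Examples}\label{s:ex}

Take $B=0$ and any $L\in(0,1)$. All maps are then contractions, and Prop.~\ref{t:order} applies for every $\beta$ and $\lambda$. Take $d=1$, $c(x)=\psi(x)=\cos x_1$ and $\vartheta=\theta^\lambda$. We use the models $\xi+G^0+\varepsilon W$ of Lemma~\ref{t:model}$(i)$, with $\xi$ uniform.

\begin{theorem}\label{t:gap}
In the following models, for all $\beta\in(0,1]$ and $\lambda\in[0,1]$, we have $h_\beta=\psi$, $\theta^\lambda=1$ and $V_0=\beta^2$.

$(i)$ Let $G^0=0$, and put $\sigma_\varepsilon^2:=\E[\A_{11}(1)^2]$. Then $\sigma_\varepsilon^2=O(\varepsilon^2)$, the asymptotic variance of $\nabla$-LSTD($0$) is $\beta^2\sigma_\varepsilon^2$, and
\[
V_1=\dots=V_\ell=\frac{\beta^2\sigma_\varepsilon^2}{1+\sigma_\varepsilon^2}.
\]

$(ii)$ For each $2\le k\le\ell$ there are a random map $G^0$ and constants $\sigma,C>0$ such that, for all small $\varepsilon$,
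\[
V_1=\dots=V_{k-1}\ge\frac{\beta^2\sigma^2}{2+\sigma^2},\qquad V_k\le C\beta^2\varepsilon^2 .
\]
\end{theorem}

In $(i)$, differential TD-learning gains an unbounded factor over every regular algorithm that ignores Jacobians, and is nearly optimal. In $(ii)$, Algorithm~1 gains an unbounded factor over $\nabla$-LSTD($\lambda$), for all $\lambda$ at once. The rest of this section proves the theorem.

\subsection{Reduction to a finite problem}

In both cases $DG^0$ will be a stationary field, and the conditioning preserves this. Thus $p\equiv1$, the three components of $Z(1)$ are independent, and $\E[\A(1)]=0$. We find $h_\beta=\psi$, $\theta^\lambda=1$, $M=\frac12$, $f=g=0$ and $u=\mu=\cos x_1$. Hence
\[
\Lambda_p=2\beta\cos x_1\cos y_1,\qquad V_0=\beta^2 .
\]
Only the four frequencies $(\pm e_1,\pm e_1)$ occur. For $j\ge1$, Parseval's identity and \eqref{e:mode} give
\begin{equation}\label{e:finite}
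V_j=\frac{\beta^2}2(v_j^++v_j^-),\qquad v_j^\pm:=\min_\alpha\E\Big[\big(1-[(\dd x_1\pm\dd y_1)\wedge\alpha](\A(1))\big)^2\Big].
\end{equation}
Replacing $\dd y_1$ by $\mp\dd x_1$ inside $\alpha$ leaves the product unchanged. We may therefore take the minimum over real constant forms $\alpha$ that do not contain $\dd y_1$ and have order at most $j-1$. In particular,
\begin{equation}\label{e:v1}
v_1^\pm=\min_{a\in\mathbb R^\ell}\big\{(1-a_1)^2+a^\top\Sigma a\big\},
\end{equation}
where $\Sigma$ is the covariance matrix of the first row of $\A(1)$.

We will have $\|DG^0\|\le L/2$. Since $\|W\|_{C^1}$ has all moments, the conditioning then discards an event of probability $O(\varepsilon^r)$ for every $r$.

\subsection{Isotropic noise}

Let $G^0=0$. Then $\sigma_\varepsilon^2=O(\varepsilon^2)$, and the law of $\A(1)$ is invariant under changing the sign of any row. Average the expression inside the square in \eqref{e:finite} over sign changes of rows $2,\dots,\ell$. This removes every term of $\alpha$ that contains a $\dd y_i$. By Jensen's inequality it does not increase the objective, so $V_\ell=V_1$.

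Symmetry in the input coordinates gives $\Sigma=\sigma_\varepsilon^2I$, and \eqref{e:v1} gives the stated value. For $\lambda=0$, the noise \eqref{e:Delta} is $2\beta A_{11}\sin x_1\sin y_1$, which has variance $\beta^2\sigma_\varepsilon^2$. This proves $(i)$.

\subsection{A wave with a hidden direction}

The first output coordinate will be a wave whose direction is set by a random sign. That sign is shared among $k-1$ other coordinates, so that only their product recovers it.

Let $\delta_2,\dots,\delta_k$ be independent uniform signs, and put $\delta=\delta_2\cdots\delta_k$. Starting from $r_2=\sin(x_1+\delta x_2)$, define
\[
Y_i=\sqrt{2+r_i}\,\cos x_{i+1},\qquad r_{i+1}=\sqrt{2+r_i}\,\sin x_{i+1},\qquad 2\le i<k,
\]
and set $Y_k=r_k$. By induction $|r_i|<2$, so these functions are smooth. Since $\dd Y_i\wedge\dd r_{i+1}=\frac12\dd r_i\wedge\dd x_{i+1}$,
\begin{equation}\label{e:wedge}
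\dd Y_2\wedge\dots\wedge\dd Y_k=2^{2-k}\,\dd r_2\wedge\dd x_3\wedge\dots\wedge\dd x_k .
\end{equation}
With $x'$ independent and uniform on $\X$, let
\[
G^0(x):=\sigma\,(r_2,\ \delta_2Y_2,\ \dots,\ \delta_kY_k,\ 0,\dots,0)(x+x'),
\]
where $\sigma>0$ is small enough that $\|DG^0\|\le L/2$. The first row of $DG^0$ is $\chi\,(1,\delta,0,\dots,0)$, where $\chi=\sigma\cos(x_1+x_1'+\delta(x_2+x_2'))$.

\emph{Orders below $k$.} For every $\varepsilon$, the law of $\A(1)$ is invariant under changing the signs of any two rows among $2,\dots,k$. It is also invariant under changing the sign of any row beyond $k$. Let $J\subset\{2,\dots,\ell\}$ with $1\le|J|\le k-2$. Either $J$ contains an index beyond $k$, or it is a nonempty proper subset of $\{2,\dots,k\}$. In both cases, one of these sign changes reverses $\dd y_J$. Averaging over the group they generate, as before, gives $V_{k-1}=V_1$.

At $\varepsilon=0$, the covariance in \eqref{e:v1} is $\Sigma^0=\frac12\sigma^2\operatorname{diag}(1,1,0,\dots,0)$. In general
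\[
\Sigma=\Sigma^0+\varepsilon^2\operatorname{Cov}(\nabla W_1(0))+o(\varepsilon^2),
\]
and $\operatorname{Cov}(\nabla W_1(0))$ is positive definite. Hence $\Sigma\ge\Sigma^0$ for small $\varepsilon$, and $v_1^\pm\ge\sigma^2/(2+\sigma^2)$.

\emph{Order $k$.} Write $\Omega=\dd x_3\wedge\dots\wedge\dd x_\ell$, and choose
\[
\alpha_\pm=\dd x_2\wedge\Omega\ \mp\ (2/\sigma)^{k-2}\,\dd y_2\wedge\dots\wedge\dd y_k\wedge\dd x_{k+1}\wedge\dots\wedge\dd x_\ell .
\]
This form has order $k-1$. By \eqref{e:wedge}, the substitution $\dd y=DG^0\,\dd x$ turns it into $(\dd x_2\mp\chi(\delta\,\dd x_1+\dd x_2))\wedge\Omega$. Therefore
\[
[(\dd x_1\pm\dd y_1)\wedge\alpha_\pm](DG^0)=\det\begin{pmatrix}1\pm\chi&\pm\delta\chi\\ \mp\delta\chi&1\mp\chi\end{pmatrix}=1 .
\]
The residual in \eqref{e:finite} thus vanishes identically at $DG^0$. It is a fixed polynomial, and hence Lipschitz on $\{\|A\|\le L\}$. Adding $\varepsilon DW$ gives $v_k^\pm=O(\varepsilon^2)$, which proves $(ii)$. \qed

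\medskip
The states in these examples are independent, which makes the calculation explicit. The separations do not depend on this. The spaces $\N_j$ are the same for all models in $\M$, while $\Lambda_p$, $\pi$ and the norm vary continuously under the perturbations $\nu_\tau$. Each $V_j$ is therefore continuous in $\tau$.

\section{Conclusions}

For the models considered here, the largest factor by which Jacobians can reduce the asymptotic variance is exactly $V_0/V_\ell$. In dimension one, algorithms whose noise is linear in the newest Jacobian can realize the whole reduction. In higher dimensions they can miss it by an arbitrarily large factor, and so can regular algorithms of any order below $\ell$.

Two questions remain. Extending the exact bound to $\mathbb R^\ell$ requires an approximation theory for closed forms in weighted spaces, in place of the Fourier truncation used here. It would also be useful to have a recursive algorithm that exploits $2\times2$ minors without first estimating the invariant density.

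\appendix

\section{Proof of Lemma~\ref{t:model}}\label{a:model}

$(i)$ Split the variance of the lowest modes to write $\varepsilon W=W'+w_b$ in law, with independent terms and every mode of $W'$ still nondegenerate. Trigonometric polynomials are dense in $C^1$, so $W'$ has full support among periodic $C^1$ functions. Thus $H=\xi+G^0+W'$ charges every nonempty open subset of $\F$. The conditioning event has positive probability, and the inequality in B3 holds. The jet has a density because $b\mapsto(w_b(x),Dw_b(x))$ is onto.

Every $C^r$ norm of $W$ has all moments, which gives B1. Neither the conditioning event nor $F-F(0)$ involves $\xi$. The conditional density of $F(0)$ is therefore a mixture of translates of the density of $\xi$, which gives B2.

$(ii)$ Given $(x_0,y_0,A_0)\in\U$, put
\[
F^0(x)=y_0+B(x-x_0)+\chi_0(x-x_0)(A_0-B)(x-x_0).
\]
Here $\chi_0$ is a smooth cutoff with values in $[0,1]$, supported in the unit ball and equal to one near zero. Letting it vary slowly in $\log|x|$ makes $\sup|x||\nabla\chi_0(x)|$ as small as we wish. Then $DF^0$ is uniformly close to the segment joining $B$ and $A_0$, so $F^0\in\F$.

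$(iii)$ Take $F^0$ as in $(ii)$, and $r>0$ such that its $C^1$ ball of radius $2r$ lies in $\F$. Restrict the law of $b$ to a ball on which $\|w_b\|_{C^1}<r$. The image of this measure under $b\mapsto(w_b(x),Dw_b(x))$ has a density bounded below on a fixed neighborhood of zero, uniformly in $x$. With positive probability, $H$ is as close to $F^0$ as we wish. By B3, $\kappa$ is then bounded below near $(x_0,y_0,A_0)$. Compactness completes the proof. \qed

\section{Proof of Prop.~\ref{t:smooth}}\label{a:smooth}

The operators $P$ and $P^*$ are compact on $C^0$ and on $C^1$, and depend linearly and continuously on $p\in C^1$. Since $p>0$, the eigenvalue $1$ is simple, and the rest of the spectrum lies in the open unit disc. Hence $\pi\in C^1$, the operators $R_\alpha$ and $R_\alpha^*$, and the solution $\theta^\lambda$ all depend analytically on $p$. This gives the remainder bound in \eqref{e:smooth} and the continuity of \eqref{e:Lambda}.

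It remains to compute the derivative. Differentiating $\pi P=\pi$ gives $\dot\pi(v)=\pi(\dot PR_1v)$. Up to constants, $f-\beta\lambda Pf=c+\beta Ph^\theta-h^\theta$, and so
\[
\nabla\dot f=\nabla R_{\beta\lambda}\big[\beta\dot Pu-(I-\beta P)\psi^\top\dot\theta\big].
\]
Differentiating \eqref{e:galerkin} and integrating by parts now gives
\[
M\dot\theta=\pi(\dot Pg)+\beta\,\pi(\nabla\psi^\top\nabla R_{\beta\lambda}\dot Pu)=\int(\pi\,\dot Pg+\beta\mu\,\dot Pu)\,dx .
\]
Since $\int\dot p(x,y)\,dy=0$, this is \eqref{e:Lambda}. \qed

\end{document}
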